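# AN ELEMENTARY PROOF OF THE BORWEIN–LEWIS DUALITY AND EXISTENCE THEOREM FOR MAXIMUM ENTROPY ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider minimizing a convex integral functional subject to finitely many moment constraints, with continuous weights on a compact space and a reference measure of full support. Borwein and Lewis showed that a primal constraint qualification closes the duality gap. They also showed that a dual constraint qualification gives attainment in an extended problem over measures, whenever that problem is consistent. We give a short proof of their theorem for every closed, proper, convex integrand, using only finite-dimensional convexity and basic measure theory. Fatou's lemma shows that whatever an approximately optimal sequence loses in a pointwise limit can be restored by finitely many point masses. The optimality conditions follow, as does their existence criterion for an optimal density when the integrand is strictly convex and both qualifications hold.

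**Key words.** convex duality, existence, maximum entropy, moment problem, partially finite program, singular measure, Fatou's lemma

**AMS subject classifications.** primary 90C25, 49N15; secondary 49J45, 94A17

**1. Introduction: Entropy estimates and point masses.** An unknown density is often estimated from finitely many of its moments by solving a problem of the form

$$
\text{minimize}\ \int_S\phi(x(s))\,d\rho\quad\text{subject to}\ \int_S a_i(s)x(s)\,d\rho=b_i\quad(i=1,\dots,n),\tag{1.1}
$$

where $\phi$ is convex. Familiar choices on the positive half-line are $u\log u$ (Boltzmann–Shannon) and $-\log u$ (Burg). With the second choice the infimum need not be attained, because minimizing sequences can concentrate.

Borwein and Lewis [4] explained this by extending (1.1) to measures. Their central result is a duality theorem [4, Thm. 3.4]. From it they derive optimality conditions [4, Thm. 3.5 and Cor. 3.6], an existence theorem for (1.1), and a converse [4, Thms. 4.1 and 4.3]. Our purpose is to prove all of these under the original hypotheses by simpler means. We do not revisit their geometric tests for the hypothesis of the existence theorem.

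The argument in [4] imports several substantial results. It uses Rockafellar's formulas for the conjugate and subdifferential of an integral functional on $C(S)$ [16, Thm. 5 and Cor. 5A], Fenchel duality in Banach space, and the duality theorem of [3]. It also quotes from a manuscript a lemma on the equivalence of three constraint qualifications. We use none of these.

There are other approaches. Gamboa and Gassiat [8] use large deviations, and Léonard [12] uses duality in Orlicz spaces. Csiszár and Matúš [5] treat strictly convex integrands on the half-line through the value function, obtaining generalized minimizers as limits in measure. More direct arguments are known for parts of the theory. Karlsson, Lindquist, and Ringh [10] obtain the singular part for a weighted Burg entropy as a Lagrange multiplier at a dual optimum. Lindstrom [13] verifies a primal qualification on an interval without quasi-relative interiors. Halaseh, Magron, and Skomra [9] construct exponential densities directly. The general theorem, however, must cover integrands that are not strictly convex and problems that have no dual optimum.

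The idea of our proof is as follows. Choose an approximately optimal sequence that converges almost everywhere, and record the moments and cost lost in the limit as a vector $r\in\mathbb R^{n+1}$. Each strictly feasible dual vector gives, by Fatou's lemma, one linear inequality on $r$. Together these inequalities say that finitely many point masses can restore the lost moments for no more than the lost cost. The resulting measure achieves the dual value, so the conjugate functional on measures never has to be computed.

The ingredients are classical. Lemma 2.6 is an easy case of Rockafellar's interchange rule [14]. Lemma 2.7 is a weak form of Komlós's theorem [11], proved by the strict convexity device of Delbaen and Schachermayer [6, Lemma A1.1]. Fatou lemmas with an asymptotic correction term appear in Balder and Hess [2], and generalized solutions with finitely many atoms appear in Artstein's work on allocation processes [1]. The closed cone argument is standard for linear moment problems (see, for example, [9, Thm. 3.3]). Our contribution is to combine these ideas into a short proof of the whole theorem.

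Section 2 contains three brief lemmas, §3 proves the duality theorem, and §4 deduces the existence results. Section 5 gives two examples.

**2. Preliminaries.** Throughout, $S$ is a nonempty compact Hausdorff space and $M(S)$ is the space of finite signed regular Borel measures on $S$. The measure $0\le\rho\in M(S)$ has full support. Both $L_1$ and "almost everywhere" refer to $\rho$, and all integrals are over $S$. The data are $a\in C(S)^n$, $z_0\in C(S)$, $b\in\mathbb R^n$, and a closed, proper, convex function $\phi:\mathbb R\to(-\infty,+\infty]$ with conjugate $\phi^*$. We set $(\pm\infty)\cdot0=0$.

The duality theorem needs the following textbook facts about convexity in Euclidean space.

- **(C1)** If $h$ is proper and convex, then $h^*$ is proper and $h^{**}$ is the lower semicontinuous hull of $h$ [15, Thm. 12.2].
- **(C2)** A convex function that is finite at a relative interior point of its domain has a subgradient there [15, Thms. 7.2 and 23.4].
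- **(C3)** If $K$ is nonempty and convex and $b\notin\operatorname{ri}K$, then some $\lambda$ satisfies $\lambda^T(c-b)\le0$ for all $c\in K$, strictly for at least one $c$ [15, Thm. 11.3].
- **(C4)** The convex hull of a compact set is compact, and a nonempty closed convex cone is the intersection of the homogeneous closed half-spaces containing it [15, Thm. 17.2 and Cor. 11.7.1].

Define

$$
p:=\inf\operatorname{dom}\phi^*,\quad q:=\sup\operatorname{dom}\phi^*,\quad
\alpha:=\inf\operatorname{dom}\phi,\quad\beta:=\sup\operatorname{dom}\phi.\tag{2.1}
$$

The function $\phi^*$ is finite and continuous on $(p,q)$. From $\phi(u)=\sup_y\{uy-\phi^*(y)\}$ we get

$$
\phi(u+t)\le\phi(u)+qt^+-pt^-\qquad(u,t\in\mathbb R).\tag{2.2}
$$

Together with the Fenchel–Young inequality $\phi(u)+\phi^*(y)\ge uy$, this shows that $p$ and $q$ are the limits of $\phi(u)/u$ at $-\infty$ and $+\infty$. They are therefore the constants of [4].

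For $x\in L_1$, $z\in C(S)$, and $\mu\in M(S)$, put

$$
I(x):=\int\phi(x)\,d\rho,\qquad J(z):=\int\phi^*(z)\,d\rho,\qquad
J^*(\mu):=\sup_{z\in C(S)}\Big\{\int z\,d\mu-J(z)\Big\}.
$$

Since $\phi$ and $\phi^*$ are proper and have affine minorants, all three take values in $(-\infty,+\infty]$. For $\nu\in M(S)$, put

$$
N(\nu):=q\nu^+(S)-p\nu^-(S)=\sup_f\int f\,d\nu,\tag{2.3}
$$

where $f$ ranges over the simple Borel functions with values in $\operatorname{dom}\phi^*$. To see the equality, take $f$ constant on each set of a Hahn decomposition. Thus $N$ is convex and subadditive.

By a *pair* $(x,\nu)$ we mean $x\in L_1$ and $\nu\in M(S)$ with $\nu\perp\rho$.

LEMMA 2.4. *Suppose $z\in C(S)$ and $J(z)<+\infty$. For any pair $(x,\nu)$, with $\mu:=x\rho+\nu$,*

$$
\begin{aligned}
&I(x)+N(\nu)+J(z)-\int z\,d\mu\\
&\quad=\int[\phi(x)+\phi^*(z)-xz]\,d\rho+\int(q-z)\,d\nu^++\int(z-p)\,d\nu^-,
\end{aligned}\tag{2.5}
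$$

*and the three integrands on the right are nonnegative. Consequently $J^*(\mu)\le I(x)+N(\nu)$.*

*Proof.* The open set where $z<p$ or $z>q$ is $\rho$-null, hence empty. This and the Fenchel–Young inequality give the nonnegativity. The identity is a rearrangement, and the last claim follows by taking the supremum over $z$. □

LEMMA 2.6. *For every $z\in C(S)$, $\ \sup_{x\in L_1}\{\int zx\,d\rho-I(x)\}=J(z)$.*

*Proof.* The Fenchel–Young inequality gives "$\le$". Choose $u_1,u_2,\ldots\in\operatorname{dom}\phi$ so that the points $(u_j,\phi(u_j))$ are dense in the graph of $\phi$. The continuous functions $f_k:=\max_{j\le k}\{u_jz-\phi(u_j)\}$ increase to $\phi^*(z)$. Moreover $f_k=zx_k-\phi(x_k)$, where the simple function $x_k$ selects the first maximizing $u_j$. Monotone convergence gives "$\ge$". □

LEMMA 2.7. *Suppose $X_1\supset X_2\supset\cdots$ are nonempty, bounded, convex subsets of $L_1$. Then there are $x_k\in X_k$ converging almost everywhere to some $x\in L_1$.*

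*Proof.* Let $\theta(u):=\sqrt{1+u^2}$, and let $C$ bound the norm on $X_1$. The numbers $m_k:=\inf_{x\in X_k}\int\theta(x)\,d\rho$ increase to a finite limit $m$. Choose $x_k\in X_k$ with $\int\theta(x_k)\,d\rho\le m+1/k$, and write

$$
\Delta(u,u'):=\theta(u)+\theta(u')-2\theta\big((u+u')/2\big)\ge0 .
$$

For $j\ge k$ the midpoint of $x_j$ and $x_k$ lies in $X_k$, so $\int\Delta(x_j,x_k)\,d\rho\le2(m-m_k+1/k)$.

Fix $M>\varepsilon>0$. By strict convexity, $\Delta$ has a minimum $c>0$ on the compact set where $|u|,|u'|\le M$ and $|u-u'|\ge\varepsilon$. Markov's inequality gives

$$
\rho\{|x_j-x_k|\ge\varepsilon\}\le\frac{2C}{M}+\frac{2(m-m_k+1/k)}{c}\qquad(j\ge k).
$$

Letting $k\to\infty$ and then $M\to\infty$ shows that $(x_k)$ is Cauchy in measure. Hence a subsequence converges almost everywhere [7, Thm. 2.30], and its limit is integrable by Fatou's lemma. Since the sets decrease, we may relabel the subsequence as $(x_k)$. □

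**3. Constraint qualifications and duality.** As in [4], we allow a linear term in the objective. Write

$$
Ax:=\int ax\,d\rho,\qquad F(x):=I(x)+\int z_0x\,d\rho,\qquad w_\lambda:=\lambda^Ta-z_0 .
$$

The *moments* of a pair $(x,\nu)$ are $Ax+\int a\,d\nu$, and its *cost* is

$$
E(x,\nu):=F(x)+N(\nu)+\int z_0\,d\nu .
$$

The primal problem, its two extensions, and the dual problem are

$$
\begin{aligned}
&(P)&&\inf\{F(x)\mid x\in L_1,\ Ax=b\},\\
&(P_E^1)&&\inf\{E(x,\nu)\mid(x,\nu)\text{ is a pair with moments }b\},\\
&(P_E)&&\inf\Big\{J^*(\mu)+\int z_0\,d\mu\ \Big|\ \mu\in M(S),\ \int a\,d\mu=b\Big\},\\
&(P^*)&&\sup\{b^T\lambda-J(w_\lambda)\mid\lambda\in\mathbb R^n\}.
\end{aligned}
$$

We write $V(\cdot)$ for the value of a problem. A problem is *consistent* if some feasible point has finite objective value. An *optimal solution* is such a point that attains the value.

*Primal Constraint Qualification* (PCQ). Some $\hat x\in L_1$ satisfies $A\hat x=b$ and $\hat x(s)\in\operatorname{ri}(\operatorname{dom}\phi)$ almost everywhere.

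*Dual Constraint Qualification* (DCQ). The set

$$
U:=\{\lambda\in\mathbb R^n\mid p<w_\lambda(s)<q\ \text{ for all }s\in S\}
$$

is nonempty.

THEOREM 3.1 (duality). (i) $V(P)\ge V(P_E^1)\ge V(P_E)\ge V(P^*)$.

(ii) *Under* PCQ, *the problem $(P)$ is consistent and all four values are equal. If also $(P^*)$ is consistent, it has an optimal solution.*

(iii) *Under* DCQ, *$V(P_E^1)=V(P_E)=V(P^*)$. If also either extended problem is consistent, then $(P_E^1)$ has an optimal solution $(\bar x,\bar\nu)$ with $\bar\nu$ finitely supported, and $\bar x\rho+\bar\nu$ is optimal for $(P_E)$.*

*Proof.* (i) The first inequality follows by taking $\nu=0$, the second from Lemma 2.4, and the third by taking $z=w_\lambda$ in the definition of $J^*$.

For the other parts we use the value function $h(c):=\inf\{F(x)\mid Ax=c\}$. It is convex on $\mathbb R^n$, with nonempty domain $A(\operatorname{dom}F)$. Lemma 2.6 gives

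$$
h^*(\lambda)=\sup_x\{\lambda^TAx-F(x)\}=J(w_\lambda),\qquad V(P)=h(b),\qquad V(P^*)=h^{**}(b).\tag{3.2}
$$

(ii) We claim that $b\in\operatorname{ri}(\operatorname{dom}h)$. If $\alpha=\beta$, then $\operatorname{dom}h=\{b\}$. Suppose that $\alpha<\beta$ and the claim fails. By (C3) there is a function $g=\lambda^Ta$, not almost everywhere zero, such that

$$
\int g(x-\hat x)\,d\rho\le0\qquad\text{for all }x\in\operatorname{dom}F .
$$

Take $\alpha_k\downarrow\alpha$ and $\beta_k\uparrow\beta$ in $(\alpha,\beta)$. Let $x_k\in\operatorname{dom}F$ equal $\beta_k$ where $g>0$ and $\alpha_k$ elsewhere. The integrable functions $g(x_k-\hat x)$ increase with $k$. Their limit is zero where $g=0$, and positive (possibly infinite) at almost every other point. By monotone convergence their integrals are eventually positive, a contradiction.

In particular, $h(b)<+\infty$. If $h(b)=-\infty$, then all four values are $-\infty$ by (i), and $(P^*)$ is inconsistent. Otherwise (C2) gives $\bar\lambda\in\partial h(b)$, so that $h(b)=b^T\bar\lambda-J(w_{\bar\lambda})$. With (i), this proves (ii).

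(iii) Fix $\hat\lambda\in U$ and put $v:=V(P^*)$. Since $J(w_{\hat\lambda})$ is finite, $v>-\infty$ and $h$ is proper. If $v=+\infty$, then (i) leaves nothing to prove, so assume that $v$ is finite. By (i) and Lemma 2.4, it suffices to find a pair with moments $b$, cost at most $v$, and finitely supported singular part.

*Step 1: A pointwise limit.* By (3.2) and (C1), the decreasing convex sets

$$
X_k:=\{x\in L_1\mid |Ax-b|\le1/k,\ F(x)\le v+1/k\}
$$

are nonempty. Since $S$ is compact, there are $\delta>0$ and $C\in\mathbb R$ with $\phi^*(w_{\hat\lambda}\pm\delta)\le C$ on $S$. The Fenchel–Young inequality then gives $\delta|u|\le C+\phi(u)-w_{\hat\lambda}(s)u$, and so

$$
\delta\|x\|_1\le C\rho(S)+F(x)-\hat\lambda^TAx .
$$

Thus $X_1$ is bounded, and Lemma 2.7 provides $x_k\in X_k$ converging almost everywhere to some $x\in L_1$.

For each $\lambda\in U$, the functions $\phi(x_k)-w_\lambda x_k$ have the bounded minorant $-\phi^*(w_\lambda)$, and their integrals are $F(x_k)-\lambda^TAx_k$. Fatou's lemma and the lower semicontinuity of $\phi$ give

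$$
F(x)-\lambda^TAx\le v-\lambda^Tb\qquad\text{for all }\lambda\in U.\tag{3.3}
$$

In particular, $F(x)$ is finite.

*Step 2: The loss lies in a cone.* Let $r:=(b-Ax,\ v-F(x))\in\mathbb R^{n+1}$. Let $\Gamma\subset\mathbb R^n\times\mathbb R$ be the compact set of vectors

$$
(0,1),\qquad\big(a(s),\,q+z_0(s)\big),\qquad-\big(a(s),\,p+z_0(s)\big)\qquad(s\in S),\tag{3.4}
$$

omitting the second family if $q=+\infty$ and the third if $p=-\infty$. The inner products of these vectors with $(\lambda,-1)$ are $-1$, $w_\lambda(s)-q$, and $p-w_\lambda(s)$. Hence a linear functional is strictly negative on $\Gamma$ exactly when it is a positive multiple of $(\lambda,-1)$ with $\lambda\in U$. By (3.3), every such functional is nonpositive at $r$.

One such functional is $\hat\eta:=(\hat\lambda,-1)$. The compact set $\operatorname{conv}\Gamma$ therefore misses the origin, so the convex cone $R:=[0,\infty)\operatorname{conv}\Gamma$ is closed. If $r\notin R$, then (C4) gives a functional $\eta$ that is nonpositive on $\Gamma$ and positive at $r$. For small $\varepsilon>0$, the functional $\eta+\varepsilon\hat\eta$ is strictly negative on $\Gamma$ and still positive at $r$, which is impossible. Thus $r$ is a finite nonnegative combination of the vectors (3.4).

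*Step 3: Restoring the loss.* To add a mass $t\in\mathbb R$ at $s$ to a pair, add $t\delta_s$ to its singular part if $\rho\{s\}=0$. Otherwise add $t/\rho\{s\}$ to the value of its density at $s$. The result is again a pair, and the moments change by $ta(s)$. The cost increases by at most

$$
qt^+-pt^-+tz_0(s),
$$

by subadditivity of $N$ in the first case and by (2.2) in the second.

Start from $(x,0)$ and go through the terms in the representation of $r$. For a term $t(a(s),q+z_0(s))$, add mass $t$ at $s$. For a term $-t(a(s),p+z_0(s))$, add mass $-t$ at $s$. Ignore the nonnegative multiple of $(0,1)$. The final pair has moments $Ax+(b-Ax)=b$ and cost at most $F(x)+(v-F(x))=v$. □

The optimality conditions can now be read from (2.5).

THEOREM 3.5. *Let $\lambda\in\mathbb R^n$, and take a feasible point of one of the three primal problems. That point and $\lambda$ are optimal for their respective problems, with equal values, if and only if the corresponding condition holds:*

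(i) *for $\mu$ in $(P_E)$: $\ \mu\in\partial J(w_\lambda)$;*

(ii) *for $(x,\nu)$ in $(P_E^1)$: $\ x(s)\in\partial\phi^*(w_\lambda(s))$ almost everywhere, and*

$$
\operatorname{supp}\nu^+\subset\{w_\lambda=q\},\qquad\operatorname{supp}\nu^-\subset\{w_\lambda=p\};
$$

(iii) *for $x$ in $(P)$: $\ x(s)\in\partial\phi^*(w_\lambda(s))$ almost everywhere.*

*Proof.* By Theorem 3.1(i), we need only determine when the two objective values agree. In that event they are automatically finite. For $(P_E)$, agreement means $J^*(\mu)+J(w_\lambda)=\int w_\lambda\,d\mu$, which is (i).

In case (ii), either side of the equivalence implies $J(w_\lambda)<+\infty$. For the stated condition, this is because $\phi^*(w_\lambda)=xw_\lambda-\phi(x)$ almost everywhere, and this function has an integrable majorant. The difference of the objective values is then the left side of (2.5) with $z=w_\lambda$. It is zero exactly when all three integrals on the right vanish.

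The first integral vanishes exactly when equality holds almost everywhere in the Fenchel–Young inequality, which is the subgradient condition. By continuity of $w_\lambda$ and regularity of $\nu^\pm$, the other two vanish exactly when the support conditions hold. (If $q$ or $p$ is infinite, both statements say that the corresponding part of $\nu$ is zero.) Taking $\nu=0$ in this calculation gives (iii). □

COROLLARY 3.6 (strong duality). *Under* PCQ *and* DCQ, *the four values are equal and finite. The problems $(P_E)$, $(P_E^1)$, and $(P^*)$ have optimal solutions, and these satisfy conditions* (i) *and* (ii) *of Theorem* 3.5.

*Proof.* PCQ makes the primal problems consistent, and DCQ makes $(P^*)$ consistent. Apply Theorems 3.1 and 3.5. □

**4. Attainment in the original problem.** It remains to decide when the singular part vanishes. In this section $\phi$ is *essentially strictly convex*, which in one dimension means strictly convex on its domain. Then $p<q$, the function $\phi^*$ is differentiable on $(p,q)$, and

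$$
\partial\phi^*(y)=\{(\phi^*)'(y)\}\ \text{ for }y\in(p,q),\qquad\partial\phi^*(y)=\emptyset\ \text{ otherwise}\tag{4.1}
$$

[15, Thms. 26.1 and 26.3]. The criterion introduced in [4] is the following.

INTEGRABILITY CONDITION. *Whenever $\lambda\in\mathbb R^n$ satisfies $w_\lambda\in(p,q)$ almost everywhere and $(\phi^*)'(w_\lambda)\in L_1$, we have $w_\lambda(s)\in(p,q)$ at every $s$ with $a(s)\ne0$.*

THEOREM 4.2. *Suppose $\phi$ is essentially strictly convex.*

(i) *All optimal solutions of $(P_E^1)$ have the same density, and $(P)$ has at most one optimal solution.*

(ii) *Assume* PCQ. *Then $(P^*)$, if consistent, has an optimal solution. If $(\bar x,\bar\nu)$ is optimal for $(P_E^1)$, or $\bar x$ is optimal for $(P)$, then $(P^*)$ is consistent and every dual optimal solution $\bar\lambda$ satisfies*

$$
w_{\bar\lambda}\in(p,q)\quad\text{and}\quad\bar x=(\phi^*)'(w_{\bar\lambda})\qquad\text{almost everywhere}.\tag{4.3}
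$$

(iii) *Assume* PCQ *and* DCQ. *Then $(P_E^1)$ has an optimal solution $(\bar x,\bar\nu)$, with $\bar x$ given by* (4.3).

(iv) *Assume* PCQ, DCQ, *and the Integrability Condition. Then every such solution has $\bar\nu=0$, and* (4.3) *gives the unique optimal solution of $(P)$.*

The consistency proviso in (ii) is left implicit in [4]. When it fails, the dual objective is identically $-\infty$, so every $\lambda$ attains the dual value trivially.

*Proof.* Suppose two optimal pairs had different densities. Their midpoint would be a feasible pair of smaller cost, because $N$ is convex and $\phi$ is strictly convex. The same argument applies to $(P)$, proving (i). Part (ii) follows from Theorem 3.1(ii), Theorem 3.5, and (4.1). Part (iii) then follows from Corollary 3.6.

For (iv), the Integrability Condition and (4.3) give $w_{\bar\lambda}(s)\in(p,q)$ wherever $a(s)\ne0$. Where $a(s)=0$, we have $w_{\bar\lambda}(s)=w_{\hat\lambda}(s)\in(p,q)$ for any $\hat\lambda\in U$. The support conditions of Theorem 3.5 therefore force $\bar\nu=0$. □

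For the converse, recall that $\phi$ is of *Legendre type* if it is both essentially strictly convex and essentially smooth. In that case $(\phi^*)'$ maps $(p,q)$ onto $(\alpha,\beta)$ [15, Thm. 26.5]. As in [4], we perturb the moments by a point mass.

THEOREM 4.4. *If $\phi$ is of Legendre type and the Integrability Condition fails, then for some $b\in\mathbb R^n$ the problem $(P)$ satisfies* PCQ *and has no optimal solution.*

*Proof.* Let $\lambda$ and $s_0$ witness the failure, and put $\bar x:=(\phi^*)'(w_\lambda)\in L_1$. Then $a(s_0)\neq0$ and $\rho\{s_0\}=0$. By continuity and full support, $w_\lambda(s_0)$ equals $p$ or $q$.

The function $m:=\min\{1,\bar x-\alpha,\beta-\bar x\}$ is positive almost everywhere. Consider the symmetric matrix $G:=\int m\,aa^T\,d\rho$. If $G\xi=0$, then $\xi^Ta$ vanishes almost everywhere, hence everywhere. Thus $a(s_0)$ is orthogonal to $\ker G$, so $a(s_0)=G\zeta$ for some $\zeta$.

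Choose $t\ne0$ with $|t\zeta^Ta|<1$ on $S$, taking $t>0$ if $w_\lambda(s_0)=q$ and $t<0$ otherwise. Set $b:=A\bar x+ta(s_0)$. Then $\hat x:=\bar x+tm\,\zeta^Ta$ verifies PCQ. By Theorem 3.5, the pair $(\bar x,t\delta_{s_0})$ is optimal for $(P_E^1)$ and $\lambda$ is optimal for $(P^*)$. By Theorem 4.2(ii), an optimal solution of $(P)$ would have to equal $\bar x$. But $A\bar x\ne b$. □

**5. Examples.** We illustrate the loss vector $r$ on $S=[0,1]$ with Lebesgue measure. In both examples $p=-\infty$ and $q=0$.

The first is example $(E3)$ of [4]. Take the Burg entropy, with $z_0=0$, $a(s)=(1,\sqrt s)$, and $b=(1,\tau)$, where $0<\tau<\frac12$. Here $(\phi^*)'(y)=-1/y$ for $y<0$. Theorem 3.5 confirms the optimality of

$$
\bar\lambda=(0,-1/\tau),\qquad\bar x(s)=\tau/\sqrt s,\qquad\bar\nu=(1-2\tau)\delta_0 .
$$

The density alone has moments $(2\tau,\tau)$ and already has the optimal cost. Its loss vector is $(1-2\tau)(1,0,0)$, a multiple of the generator $(a(0),q+z_0(0))$ in (3.4).

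The second is adapted from [9, Example 2.4] and has no Lagrange multiplier. Let $\phi$ be zero on $[0,\infty)$ and $+\infty$ elsewhere, with $z_0(s)=-s$, $a(s)=(1,s^2)$, and $b=(1,0)$. The problem $(P)$ is inconsistent, and the dual is

$$
\sup\{\lambda_1\mid\lambda_1+s+\lambda_2s^2\le0\ \text{ on }[0,1]\}.
$$

DCQ holds with $\hat\lambda=(-2,0)$. Every feasible $\lambda$ has $\lambda_1<0$, while $(-\varepsilon,-1/(4\varepsilon))$ is feasible for each $\varepsilon>0$. The dual value is thus zero and is not attained, so an argument starting from a dual optimum cannot apply. The construction in Theorem 3.1(iii) still works. The functions $k\mathbf 1_{[0,1/k]}\in X_k$ tend to zero almost everywhere, the loss vector is $(1,0,0)$, and Step 3 returns the optimal measure $\delta_0$.
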